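# The Prediction Error of Low Rank Convex Clustering on Arbitrary Weighted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low rank convex clustering model of M. Lin and Y. Zhang (arXiv:2412.17328) combines a weighted fusion penalty with a nuclear norm penalty on each centroid. Its known error bound is smallest when the second penalty is switched off. In this paper, we ask on which weighted graphs the nuclear norm reduces the prediction error, and by how much. For Gaussian noise and an arbitrary weighted graph, we determine the optimally tuned worst-case error up to constant factors through a deterministic flow problem. We then reduce this problem to counting disjoint vertex sets whose capacity is small compared with the square root of their size. The reduction loses a factor $\log n$, which is best possible, and rests on a higher-order Cheeger-type inequality with an absolute constant. The formulas give explicit rates. They show that the two penalties together can match an oracle that knows the clusters, gain nothing over the better single penalty, or attain a rate strictly in between.

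## 1. Introduction

Convex clustering [10, 14, 21] attaches a centroid to each observation and penalizes differences of centroids along the edges of a weighted graph. For observations $A_1,\dots,A_n\in\mathbb R^{d_1\times d_2}$ with $d_1\ge d_2$, Lin and Zhang [13] introduced the low rank convex clustering (lrCC) estimator

$$
\hat X(\gamma_1,\gamma_2):=\operatorname*{argmin}_{X_1,\dots,X_n}\ \frac12\sum_{i=1}^n\|X_i-A_i\|_F^2+\gamma_1f_1(X)+\gamma_2f_2(X),\tag{1.1}
$$

where

$$
f_1(X):=\sum_{(i,j)\in\mathcal E}w_{ij}\|X_i-X_j\|_F,\qquad f_2(X):=\sum_{i=1}^n\|X_i\|_* .
$$

Write $d:=d_1d_2$, and suppose that there are a few clusters whose means have rank at most $r$. In units of the noise variance, averaging within the true clusters gives a total squared error of order $d$. Thresholding the singular values of each observation gives order $nrd_1$ [7]. An oracle that first averages and then thresholds gives order $rd_1$. Model (1.1) attempts both operations at once, so it is natural to ask which graphs allow it to collect both gains.

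The available bounds do not decide this. The bound in [13, Theorem 3.1], which extends that of Tan and Witten [23], increases with $\gamma_2$ and is never smaller than $d$. Rosen and Xu [22] bound the error for $\gamma_2=0$ on general graphs through commute times. Their bounds are also at least of order $d$. These results are upper bounds, and they grow with the distances between the means. For scalar observations, upper bounds on general graphs appear in [11], and lower bounds for piecewise constant signals are known on paths [9] and planar lattices [5]. There is also reason to doubt that the penalties cooperate, since a sum of norms is often no better than its best summand [17, 19].

Our contributions are the following. (i) We prove matching upper and lower bounds for lrCC on an arbitrary weighted graph (Theorem 2.1). The lower bound holds even if the parameters are chosen in hindsight. (ii) We express the answer, up to a sharp factor $\log n$, through the number of disjoint weakly attached vertex sets (Theorem 3.1). The main tool is an inequality for orthonormal systems on weighted graphs (Theorem 3.2). (iii) We derive explicit rates, including an isoperimetric criterion for the oracle rate. To our knowledge, (i) and (ii) are new even for ordinary convex clustering. For example, they show that its error on a planar lattice with a straight interface is $d\,n^{1/8}$, up to a logarithm, when $n\le d$.

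Section 2 contains the flow formula and Section 3 the counting formula. Section 4 evaluates them on specific graphs, and Section 5 concludes. Supporting proofs are in the appendices.

**Notation.** We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or of a tuple of matrices. A real matrix $F$ has rows $F_e$ and acts on tuples by $(FG)_e=\sum_jF_{ej}G_j$. For a subspace $\mathcal S\subset\mathbb R^{d_1\times d_2}$, the tuple $Y^{\mathcal S}$ consists of the orthogonal projections of the members of $Y$ onto $\mathcal S$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to constant factors.

## 2. Two-Sided Bounds on Prediction Error

In this section, we define the risk of lrCC and show that a deterministic convex program on the graph determines it.

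### 2.1. Model and Risk

As in [13, 16], we use the low rank mixture model

$$
A_i=X_i^0+\sigma G_i,\qquad X_i^0=M_{s_i},\qquad i\in[n].
$$

The entries of the $G_i$ are independent standard Gaussians. The means $M_1,\dots,M_K$ are distinct, and the clusters $\mathcal I_\alpha:=\{i:s_i=\alpha\}$ are nonempty. We assume throughout:

- (a) The weights are positive and nonrandom, and some edge joins two different clusters.
- (b) There are orthogonal projections $P,Q$ of rank $r\le d_2/2$ with $M_\alpha=PM_\alpha Q$ for all $\alpha$.
- (c) $\log n\le d_1$.

The conditioning of the means is measured by

$$
\chi:=nr\|X^0\|^2/f_2(X^0)^2\ \ge 1 .
$$

If every mean has rank $r_0$ and all their nonzero singular values agree within a factor $t$, then the choice $r=Kr_0$ gives $\chi\le Kt^2$.

We consider two risks:

$$
\mathcal R:=\inf_{\lambda\in\mathbb R_+^2}\ \sup_{\sigma>0}\ \frac{\mathbb E\|\hat X(\sigma\lambda)-X^0\|^2}{\sigma^2},\qquad
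\mathcal R_*:=\liminf_{\sigma\to0}\ \frac{\mathbb E\inf_{\gamma\in\mathbb R_+^2}\|\hat X(\gamma)-X^0\|^2}{\sigma^2}.
$$

Clearly $\mathcal R_*\le\mathcal R$. An upper bound on $\mathcal R$ holds at all noise levels for one deterministic $\lambda$, which may depend on $X^0$. A lower bound on $\mathcal R_*$ applies, at small noise, to every tuning rule.

### 2.2. A Flow Formula

Let $\mathcal E_0$ be the set of edges inside clusters, and let $B\in\mathbb R^{n\times|\mathcal E_0|}$ be its oriented incidence matrix. The other edges exert the forces

$$
b_i:=\sum_{j:\,s_j\ne s_i}w_{ij}\frac{X_i^0-X_j^0}{\|X_i^0-X_j^0\|_F}\ \in\ \mathcal S:=\operatorname{span}\{M_\alpha-M_{\alpha'}\},
$$

where $w_{ij}=0$ for non-edges. For $\varepsilon\in(0,1]$, define

$$
\begin{aligned}
\rho(\varepsilon):=\inf\ \ &\|gb+By\|^2+\|I_n-BF-H\|_F^2+\varepsilon n\max_i\|H_i\|^2\\
\text{subject to}\ \ &\big(\|y_e\|_F^2+\|F_e\|^2\big)^{1/2}\le g\,w_e,\qquad e\in\mathcal E_0 .
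\end{aligned}\tag{2.1}
$$

The variables are $g\ge0$, $y\in\mathcal S^{\mathcal E_0}$, $F\in\mathbb R^{|\mathcal E_0|\times n}$ and $H\in\mathbb R^{n\times n}$. The flow $y$ spreads out the forces, and the flow $F$ carries the noise. The two compete for the same edges. The matrix $H$ describes the noise left to the nuclear norm.

Let $R_0$ be the risk $\mathcal R$ of ordinary convex clustering applied to the projected data $A^{\mathcal S}$. This is a problem in dimension at most $K-1$, so $R_0\le n(K-1)$ whatever the size of the matrices.

**Theorem 2.1.** *Let $\Phi:=R_0+d\,\rho(r/d_2)$. Then*

$$
c\chi^{-2}\,\Phi\ \le\ \mathcal R_*\ \le\ \mathcal R\ \le\ C\,\Phi .
$$

*If $\gamma_2=0$ is imposed, the same holds with $\Phi=R_0+d\,\rho(1)$. If $\gamma_1=0$ is imposed, it holds with $\Phi=nrd_1$.*

**Remark 2.2.** For bounded $\chi$, the whole effect of the nuclear norm is to move the argument of $\rho$ from $1$ to $r/d_2$. Directly from (2.1),

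$$
\varepsilon\rho(1)\le\rho(\varepsilon)\le\min\{\rho(1),n\varepsilon\}.
$$

The left side corresponds to a gain by the full factor $d_2/r$. The right side corresponds to no gain over the better single penalty. Section 4 exhibits both cases, up to a logarithm.

### 2.3. Proof of Theorem 2.1

Subdifferentials are taken at $X^0$ unless stated otherwise. Put

$$
\mathcal C_\lambda:=\lambda_1\partial f_1+\lambda_2\partial f_2,\qquad D(\lambda):=\mathbb E\operatorname{dist}^2(G,\mathcal C_\lambda).
$$

Convexity gives $\mathcal C_\lambda+\mathcal C_{\lambda'}=\mathcal C_{\lambda+\lambda'}$. Oymak and Hassibi [20, Theorem 1.1] proved that, for every finite convex function $f$,

$$
\sup_{\sigma>0}\sigma^{-2}\,\mathbb E\|\operatorname{Prox}_{\sigma f}(X^0+\sigma G)-X^0\|^2=\mathbb E\operatorname{dist}^2(G,\partial f).
$$

Hence $\mathcal R=\inf_\lambda D(\lambda)$.

We have $\partial f_1=\{b+Bz:\|z_e\|_F\le w_e\}$, and projection onto $\mathcal S$ maps this set into itself. It follows that $R_0=\inf_{\lambda_0\ge 0}\mathbb E\operatorname{dist}^2(G^{\mathcal S},\lambda_0\partial f_1)$. Every tuple in $\partial f_1$ sums to zero, so $R_0\ge1$.

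Let $\mathcal N:=\{(I-P)Y(I-Q)\}$, where $Y$ ranges over all matrices. Then $d':=\dim\mathcal N\ge d/4$ and $\dim\mathcal N^\perp\le2rd_1$. Let $J_i=U_iV_i^\intercal$, where $U_i\Sigma_iV_i^\intercal$ is a compact singular value decomposition of $X_i^0$. Then $\|J\|^2\le nr$. Every $Z\in\partial f_2$ has $\|Z_i\|_2\le1$, and $J+W\in\partial f_2$ whenever all $W_i\in\mathcal N$ satisfy $\|W_i\|_2\le1$.

We need two lemmas, proved in Appendix A. The first says that the biases of the two penalties cannot cancel. It uses the device of pairing a subgradient with the signal, as in [17, 19].

**Lemma 2.3.** *Every $Z\in\lambda_2\partial f_2$ satisfies $\|Z^{\mathcal S}\|\le\lambda_2\sqrt{nr}$. If also $Y\in\lambda_1\partial f_1$, then*

$$
\lambda_2\sqrt{nr}\le\sqrt\chi\,\|Y+Z\|,\qquad\|Y^{\mathcal S}\|\le2\sqrt\chi\,\|Y+Z\|.
$$

**Lemma 2.4.** *We have $\inf_\lambda D(\lambda)\le C\chi\mathcal R_*$. This remains true when one parameter is fixed at zero on both sides.*

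**Proof of Theorem 2.1.** Let $\varepsilon=r/d_2$, so that $d\varepsilon=rd_1$.

**Lower bound.** Fix $\lambda$ and decompose

$$
G=\lambda_1b+Bz+Z+\Delta,\qquad\|\Delta\|=\operatorname{dist}(G,\mathcal C_\lambda),\tag{2.2}
$$

where $z$ and $Z$ are chosen measurably in $G$, with $\|z_e\|_F\le\lambda_1w_e$ and $Z\in\lambda_2\partial f_2$. Taking expectations gives $\lambda_1b+B\,\mathbb Ez+\mathbb EZ=-\mathbb E\Delta$. By Lemma 2.3,

$$
\lambda_2^2nr\le\chi\|\mathbb E\Delta\|^2,\qquad\|\lambda_1b+B\,\mathbb Ez^{\mathcal S}\|^2\le4\chi\|\mathbb E\Delta\|^2 .\tag{2.3}
$$

Next we extract the part of (2.2) that is linear in the noise. For the inner product $\mathbb E\langle\cdot,\cdot\rangle$, the random matrices $G_j^{\mathcal N}/\sqrt{d'}$ are orthonormal and orthogonal to all constant matrices. Define

$$
F_{ej}:=\frac{\mathbb E\langle z_e,G_j^{\mathcal N}\rangle}{d'},\qquad H_{ij}:=\frac{\mathbb E\langle Z_i,G_j^{\mathcal N}\rangle}{d'} .
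$$

By (2.2), $(I_n-BF-H)_{ij}=\mathbb E\langle\Delta_i,G_j^{\mathcal N}\rangle/d'$. Bessel's inequality, applied to $z_e$, $Z_i$ and $\Delta_i$, yields

$$
\|\mathbb Ez_e\|_F^2+d'\|F_e\|^2\le\lambda_1^2w_e^2,\qquad d'\|H_i\|^2\le\lambda_2^2d_2,
$$

$$
\|\mathbb E\Delta\|^2+d'\|I_n-BF-H\|_F^2\le D(\lambda).
$$

Thus $g=\lambda_1/\sqrt{d'}$, $y=\mathbb Ez^{\mathcal S}/\sqrt{d'}$, $F$ and $H$ are feasible for (2.1). With (2.3), we obtain $d'\rho(\varepsilon)\le5\chi D(\lambda)$.

Projecting (2.2) onto $\mathcal S$ also gives

$$
\sqrt{R_0}\le\sqrt{D(\lambda)}+\lambda_2\sqrt{nr}\le2\sqrt{\chi D(\lambda)} .
$$

Therefore $\Phi\le24\chi D(\lambda)$ for every $\lambda$, and Lemma 2.4 gives the lower bound.

**Upper bound.** Let $(g,y,F,H)$ be feasible for (2.1), with objective value $V$. Put

$$
\tau=\max_i\|H_i\|,\qquad\lambda_1=7\sqrt d\,g,\qquad\lambda_2=8\sqrt{d_1}\,\tau,\qquad G'=G-G^{\mathcal S}.
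$$

Let $\Omega$ be the event that

$$
\|(FG')_e\|_F\le7\sqrt d\,\|F_e\|\ \text{ for all }e,\qquad\|(HG^{\mathcal N})_i\|_2\le\lambda_2\ \text{ for all }i .
$$

The expected Frobenius and spectral norms of a standard Gaussian matrix are at most $\sqrt d$ and $2\sqrt{d_1}$, and both norms are $1$-Lipschitz. Gaussian concentration and assumption (c) give

$$
\mathbb P(\Omega^c)\le n^2e^{-18d_1}\le n^{-2}e^{-14d_1}.
$$

By the Cauchy–Schwarz inequality, $\mathbb E[\|G'\|^21_{\Omega^c}]\le\sqrt3\,d\,e^{-7d_1}\le1$.

Since $y_e\in\mathcal S$ is orthogonal to $(FG')_e$, on $\Omega$ we have $\|7\sqrt d\,y_e+(FG')_e\|_F\le\lambda_1w_e$. Consequently

$$
Y:=7\sqrt d\,(gb+By)+\lambda_2J+1_\Omega\,(BFG'+HG^{\mathcal N})\ \in\ \mathcal C_\lambda .
$$

Moreover,

$$
G'-BFG'-HG^{\mathcal N}=(I_n-BF-H)G'+H(G'-G^{\mathcal N}).
$$

The two terms on the right have second moments at most $dV$ and $2rd_1n\tau^2\le2dV$. The two deterministic terms of $Y$ have norms at most $7\sqrt{dV}$ and $8\sqrt{dV}$. Hence

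$$
\big(\mathbb E\operatorname{dist}^2(G',\mathcal C_\lambda)\big)^{1/2}\le18\sqrt{dV}+1 .\tag{2.4}
$$

Finally,

$$
\operatorname{dist}(G,\mathcal C_{\lambda+(\lambda_0,0)})\le\operatorname{dist}(G',\mathcal C_\lambda)+\operatorname{dist}(G^{\mathcal S},\lambda_0\partial f_1).
$$

Optimizing gives $\sqrt{\mathcal R}\le18\sqrt{d\rho(\varepsilon)}+1+\sqrt{R_0}$, as required.

If $\|y_e\|_F+\|F_e\|\le gw_e$ for every $e$, the triangle inequality can replace orthogonality, and (2.4) holds with $G'=G$. We record this for later use:

$$
\|y_e\|_F+\|F_e\|\le gw_e\ \text{ for all }e\quad\Longrightarrow\quad\sqrt{\mathcal R}\le18\sqrt{dV}+1 .\tag{2.5}
$$

**Single penalties.** If $\lambda_2=0$, the lower bound argument produces $H=0$, so it applies with $\varepsilon=1$. The upper bound argument, including (2.5), applies with $\mathcal N=\{0\}$, $\lambda_2=0$ and $\varepsilon=1$.

If $\lambda_1=0$, the lower bound argument produces $F=0$. The objective is then at least $n((1-\tau)_+^2+\varepsilon\tau^2)\ge n\varepsilon/2$. The matching upper bound is (2.5) at the point $(0,0,0,I_n)$. ∎

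## 3. A Combinatorial Characterization

In this section, we replace the matrices $F$ and $H$ in (2.1) by a count of vertex sets.

### 3.1. Counting Loose Sets

Fix capacities $a=(a_e)_{e\in\mathcal E_0}\ge0$ and a number $\tau\ge0$. For $U\subset[n]$, let $\partial U$ be the set of edges of $\mathcal E_0$ with exactly one endpoint in $U$. We call a nonempty set $U$ **loose** if

$$
\operatorname{cap}(U):=\sum_{e\in\partial U}a_e+\tau|U|\ \le\ \tfrac12\sqrt{|U|}.
$$

Let $\nu(a,\tau)$ be the largest number of pairwise disjoint loose sets. Capacity is additive over connected components, and the square root is subadditive. So every loose set contains a loose set lying in one component.

Define

$$
\Theta(\varepsilon):=\inf\Big\{\|gb+By\|^2+\nu(a,\tau)+\varepsilon n\tau^2\Big\},\qquad a_e:=\sqrt{g^2w_e^2-\|y_e\|_F^2},
$$

where the infimum is over $g,\tau\ge0$ and $y\in\mathcal S^{\mathcal E_0}$ with $\|y_e\|_F\le gw_e$.

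**Theorem 3.1.** *For every weighted graph and every $\varepsilon\in(0,1]$,*

$$
\tfrac14\Theta(\varepsilon)\le\rho(\varepsilon)\le C\,\Theta(\varepsilon)\log n .\tag{3.1}
$$

*Consequently,*

$$
c\chi^{-2}\big(R_0+d\,\Theta(r/d_2)\big)\le\mathcal R_*\le\mathcal R\le C\big(R_0+d\,\Theta(r/d_2)\log n\big).
$$

*The factor $\log n$ in (3.1) cannot be replaced by $o(\log n)$.*

Thus each of the disjoint loose sets costs the full dimension $d$. The fusion penalty removes loose sets by raising edge capacities, at the price of bias. The nuclear norm acts as an edge of capacity $\tau$ from every vertex to a ground, at the price $rd_1n\tau^2$. In particular, it removes all loose sets with more than $1/(4\tau^2)$ vertices.

The upper bound rests on the following inequality, which holds for any graph on $[n]$ and any capacities. For $x\in\mathbb R^{n\times k}$ with rows $x_i$, put

$$
\mathcal V(x):=\sum_{e=(i,j)}a_e\|x_i-x_j\|+\tau\sum_i\|x_i\|.
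$$

**Theorem 3.2.** *If $x\in\mathbb R^{n\times k}$ has orthonormal columns, then*

$$
\mathcal V(x)\ \ge\ \frac{k-2\nu(a,\tau)}{544}.
$$

**Remark 3.3.** The higher-order Cheeger inequalities of [12, 15] also produce many disjoint sets with small boundary from an orthonormal system. They compare the boundary of $U$ with its volume and lose a factor that grows with $k$. Theorem 3.2 compares the boundary with $\sqrt{|U|}$ and loses only a constant. We borrow the radial projection and the mass bound for small balls from [12]. Telescoping ratios of ball masses over scales is familiar from [8]. Related estimates for Sobolev embeddings on Euclidean domains are due to Bourgain and Gromov [4].

### 3.2. Explicit Rates Under a Margin Condition

Let $\bar b$ be obtained by averaging $b$ over each cluster, and let $\beta:=\|\bar b\|$. This number is positive because $\langle\bar b,X^0\rangle=f_1(X^0)>0$. The formula simplifies when the clusters can spread the forces using half of their capacity:

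$$
b+By^0=\bar b\quad\text{for some }y^0\in\mathcal S^{\mathcal E_0}\text{ with }\|y^0_e\|_F\le w_e/2\text{ for all }e.\tag{M}
$$

Flow conditions of this kind are used for the network lasso in [24]. Reserving part of each edge for the noise also underlies the scalar bounds in [6, 18].

Write $w(\partial U):=\sum_{e\in\partial U}w_e$, and define

$$
\Psi(\varepsilon):=\inf_{g,\tau\ge0}\big\{g^2\beta^2+\nu(gw,\tau)+\varepsilon n\tau^2\big\}.
$$

**Corollary 3.4.** *Assume (M). Let $\varepsilon=r/d_2$, or let $\varepsilon=1$ if $\gamma_2=0$ is imposed. Then $\Psi\le\Theta\le4\Psi$, and*

$$
c\chi^{-2}d\,\Psi(\varepsilon)\le\mathcal R_*\le\mathcal R\le Cd\,\Psi(\varepsilon)\log n .
$$

*(i) Let $\kappa(L):=\max\{\sqrt{|U|}/w(\partial U):1\le|U|<L\}$, with $\kappa(1)=0$. Then*

$$
\tfrac1{16}\min\{1,\Gamma\}\le\Psi(\varepsilon)\le\Gamma,\qquad\Gamma:=\inf_{1\le L\le n}\Big\{\frac{\varepsilon n}L+\beta^2\kappa(L)^2\Big\}.
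$$

*(ii) Let $\bar w>0$ be the largest weighted degree in $\mathcal E_0$. Suppose that, for some $\eta>0$, every cluster has at least $\eta n$ vertices and*

$$
w(\partial U)\ge\eta\bar w\sqrt{|U|}\qquad\text{whenever }U\subset\mathcal I_\alpha\text{ and }|U|\le|\mathcal I_\alpha|/2 .
$$

*Then $\Psi(\varepsilon)\asymp\min\{n\varepsilon,\ \varepsilon+\beta^2/\bar w^2\}$, with constants depending only on $\eta$.*

Part (i) shows that, up to the logarithm, every rate below $d$ is determined by $\beta$ and the isoperimetric profile of the clusters. The oracle rate $rd_1$ corresponds to $\Gamma\asymp r/d_2$.

### 3.3. Proof of Theorems 3.1 and 3.2 and Corollary 3.4

**Proof of Theorem 3.2.** Give vertex $i$ the mass $\mu_i:=\|x_i\|^2$, so that the total mass is $k$. For vertices with $x_i\ne0$, put $u_i:=x_i/\|x_i\|$. For such a vertex $j$, let

$$
\mathcal B(j,\delta):=\{i:x_i\neq0,\ \|u_i-u_j\|\le\delta\}.
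$$

Orthonormality gives $\sum_i\mu_i\langle u_i,u_j\rangle^2=1$. Since $\langle u_i,u_j\rangle\ge7/8$ on $\mathcal B(j,1/2)$,

$$
\mu(\mathcal B(j,1/2))\le2 .\tag{3.2}
$$

**Step 1: removing the loose sets.** Choose a maximal family of pairwise disjoint loose sets, each contained in some ball $\mathcal B(j_l,1/4)$. It has at most $\nu:=\nu(a,\tau)$ members. Let $\mathcal J$ be the set of vertices of positive mass outside all the balls $\mathcal B(j_l,1/2)$. By (3.2), $\mu(\mathcal J)\ge k-2\nu$.

For $j\in\mathcal J$, the ball $\mathcal B(j,1/4)$ is disjoint from the chosen sets. By maximality it contains no loose set. If $f\ge0$ is supported in this ball, the coarea formula and Minkowski's inequality give

$$
\mathcal V(f)=\int_0^\infty\operatorname{cap}(\{f>t\})\,dt\ \ge\ \frac12\int_0^\infty|\{f>t\}|^{1/2}dt\ \ge\ \frac12\|f\| .\tag{3.3}
$$

**Step 2: test functions at one scale.** For $s\ge1$ and $j\in\mathcal J$, put

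$$
\delta_s:=4^{-s},\qquad m_s(j):=\mu(\mathcal B(j,2\delta_s)),\qquad\pi_{j,s}:=\mu_j/m_s(j),
$$

and

$$
f_{j,s}(i):=\Big(\delta_s\|x_i\|-\big\|x_i-\|x_i\|u_j\big\|\Big)_+ .
$$

This is a $3$-Lipschitz function of $x_i$. It vanishes when $x_i=0$ and otherwise equals $\|x_i\|(\delta_s-\|u_i-u_j\|)_+$. So it is supported in $\mathcal B(j,\delta_s)$. Because $2\delta_{s+1}=\delta_s/2$, we also have

$$
\|f_{j,s}\|\ge\tfrac12\delta_s\sqrt{m_{s+1}(j)} .\tag{3.4}
$$

If $f_{j,s}(i)\ne0$, then $j\in\mathcal B(i,\delta_s)\subset\mathcal B(j,2\delta_s)$, and so $\pi_{j,s}\le\mu_j/\mu(\mathcal B(i,\delta_s))$. Hence, for every $i$,

$$
\sum_{j:\,f_{j,s}(i)\ne0}\pi_{j,s}\le1 .
$$

It follows that

$$
\sum_j\pi_{j,s}|f_{j,s}(i)-f_{j,s}(i')|\le6\|x_i-x_{i'}\|,\qquad\sum_j\pi_{j,s}f_{j,s}(i)\le\|x_i\|.
$$

Therefore $\sum_j\pi_{j,s}\mathcal V(f_{j,s})\le6\mathcal V(x)$. Combining this with (3.3) and (3.4),

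$$
\sum_{j\in\mathcal J}\mu_j\,\frac{\delta_s\sqrt{m_{s+1}(j)}}{m_s(j)}\le24\,\mathcal V(x),\qquad s\ge1 .\tag{3.5}
$$

**Step 3: averaging over scales.** We average (3.5) with the weights $2^{-s}$, which sum to one. For fixed $j$, the weighted arithmetic–geometric mean inequality gives

$$
\sum_{s\ge1}2^{-s}\frac{\delta_s\sqrt{m_{s+1}}}{m_s}\ \ge\ \prod_{s\ge1}4^{-s2^{-s}}\ \prod_{s\ge1}\frac{m_{s+1}^{\,2^{-(s+1)}}}{m_s^{\,2^{-s}}}\ =\ \frac1{16\sqrt{m_1}}\ \ge\ \frac1{16\sqrt2}.
$$

The second product telescopes, and its boundary term tends to one because $0<\mu_j\le m_s\le2$. Thus $\mu(\mathcal J)\le384\sqrt2\,\mathcal V(x)\le544\,\mathcal V(x)$. ∎

By duality, Theorem 3.2 yields the flows that (2.1) requires. The proof is in Appendix B.1.

**Proposition 3.5.** *Let $\Lambda:=1088\sqrt{1+\log n}$. For all $a$ and $\tau$, there are $F$ and $H$ with*

$$
\|F_e\|\le\Lambda a_e,\qquad\|H_i\|\le\Lambda\tau,\qquad\|I_n-BF-H\|_F^2\le4\nu(a,\tau).
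$$

**Proof of Theorem 3.1.** Let $(g,y,\tau)$ be admissible for $\Theta$, and take $F,H$ from Proposition 3.5. Then $(\Lambda g,\Lambda y,F,H)$ is feasible for (2.1). Hence $\rho\le\Lambda^2\Theta$.

Conversely, let $(g,y,F,H)$ be feasible for (2.1), and put $\tau=\max_i\|H_i\|$. Since $\|F_e\|\le a_e$, every loose set $U$ satisfies

$$
\|1_U^\intercal(I_n-BF-H)\|\ge\sqrt{|U|}-\operatorname{cap}(U)\ge\tfrac12\sqrt{|U|}.
$$

Normalized indicators of disjoint sets are orthonormal, so $\|I_n-BF-H\|_F^2\ge\nu(a,\tau)/4$. This proves (3.1), and the risk bounds follow from Theorem 2.1. Sharpness is Proposition 4.1(i) below. ∎

**Proof of Corollary 3.4.** Since $By$ sums to zero on each cluster, $\|gb+By\|\ge g\beta$. Also $a\le gw$, so $\Psi\le\Theta$. The choice $(2g,2gy^0,\tau)$ gives $\Theta\le4\Psi$. Either $[n]$ is loose or $n\tau^2>1/4$, so

$$
\Psi(\varepsilon)\ge\varepsilon/4 .\tag{3.6}
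$$

The lower bound on the risk follows from Theorem 2.1 and (3.1). For the upper bound, apply Proposition 3.5 to $(gw,\tau)$, and use (2.5) at the point $(2\Lambda g,2\Lambda gy^0,F,H)$. The additive constant in (2.5) is absorbed by (3.6).

(i) If $\kappa(L)<\infty$, the choice $g=\kappa(L)$, $\tau=L^{-1/2}$ leaves no loose set. Hence $\Psi\le\Gamma$.

Conversely, suppose that $(g,\tau)$ has objective value below one. Then there is no loose set, so $n\tau^2>1/4$ and $L:=\max\{1,1/(16\tau^2)\}\le n$. Every nonempty $U$ with $|U|<L$ must satisfy $g\,w(\partial U)>\sqrt{|U|}/4$. Thus $\kappa(L)\le4g$ and $1/L\le16\tau^2$, which proves the lower bound.

(ii) Neither $(g,\tau)=(0,1)$ nor $(g,\tau)=\big(1/(\eta\bar w),\sqrt{2/(\eta n)}\big)$ leaves a loose set. This gives the upper bound.

If $g\bar w\le1/4$ and $\tau\le1/4$, all $n$ singletons are loose. Hence $\Psi\ge\frac1{16}\min\{n\varepsilon,\beta^2/\bar w^2\}$. Together with (3.6), this gives the lower bound. ∎

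## 4. Rates for Specific Graphs

In this section, there are two clusters of size $n/2$, and $\chi$ is bounded. Edges inside clusters have weight one. If the edges between the clusters have total weight $W$, then $\beta^2=4W^2/n$. Table 1 lists the resulting risks. The nuclear norm alone gives $nrd_1$ in every row.

**Table 1.** Orders of $\mathcal R_*$ and $\mathcal R$, up to a factor $\log n$.

| Graph | Fusion alone | lrCC |
|---|---|---|
| Two cliques joined by $W$ disjoint unit edges | $d$ | $\min\{nrd_1,\ rd_1+dW^2/n^3\}$ |
| Path, interface weight $1/2$ | $d$ | $\min\{nrd_1,\ \sqrt{rd_1d}\}$ |
| Lattice of fixed dimension $q\ge2$, interface weight $1/2$ | $dn^{1-2/q}$ | $\min\{nrd_1,\ dn^{1-2/q}\}$ |
| Planar lattice, interface weight $1$, $n\le d$ | $dn^{1/8}$ | $\min\{nrd_1,\ \sqrt{nrd_1d},\ dn^{1/8}\}$ |

### 4.1. Bridged Cliques

This graph is studied in [22, Corollary 1]. For $n\ge8$, condition (M) holds with the flow $(b_i-b_j)/(n/2)$ from $i$ to $j$ inside each clique. Corollary 3.4(ii) applies with $\eta=1/2$ and $\bar w=n/2-1$, which gives the first row. When $W^2\le n^3r/d_2$, lrCC attains the oracle rate up to the logarithm.

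### 4.2. Lattices

Consider the nearest neighbor graph on $[2N]\times[N]^{q-1}$ with $N\ge2$, divided into two cubes $[N]^q$. The *interface* consists of the edges between the cubes. Number the layers of each cube $t=1,\dots,N$, starting at the interface.

Let the interface edges have weight $1/2$. Then (M) holds with a flow of size $(1-t/N)/2$ on the edges from layer $t$ to layer $t+1$, and $\beta^2=N^{q-2}/2$.

For $q=1$, we have $\kappa(L)^2=\lceil L\rceil-1$ when $L\le N$, and $\kappa(L)=\infty$ otherwise. Thus $\Gamma\asymp\min\{n\varepsilon,\sqrt\varepsilon\}$, and Corollary 3.4(i) gives the second row.

For $q\ge2$, a subset of $[N]^q$ of size at most $N^q/2$ satisfies $|\partial U|\ge c_q|U|^{1-1/q}$ [3]. Corollary 3.4(ii) then gives the third row. Here lrCC gains at most a logarithm over the better single penalty.

With interface weight one, condition (M) can fail, because the forces nearly saturate the edges next to the interface. The full counting formula is then needed. The following result is proved in Appendix B.2.

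**Proposition 4.1.** *Let $q=2$.*

*(i) With interface weight $1/2$, we have $\Theta(1)\asymp1$ and $\rho(1)\ge c\log n$.*

*(ii) With interface weight $1$, we have $\Theta(\varepsilon)\asymp\min\{n\varepsilon,\ \sqrt{n\varepsilon},\ n^{1/8}\}$.*

Part (ii) and the bound $R_0\le n\le d$ give the last row. The exponent $1/8$ is a high dimensional effect: for scalar data, the corresponding total error is $n^{1/4}$ up to logarithms [5]. The logarithm in part (i) has the same origin as the one in planar optimal matching [1, 2].

## 5. Conclusion

We have determined the optimally tuned worst-case prediction error of low rank convex clustering on an arbitrary weighted graph. For well-conditioned means, a flow problem gives it up to constants, and a count of loose sets gives it up to one unavoidable logarithm. Our results require Gaussian noise and weights that do not depend on the noise. The lower bounds concern the least favorable noise level, and the optimal parameters depend on the unknown centroids. Weights computed from the same data, and a data-driven choice of the two parameters, remain to be studied.

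## Appendix A. Auxiliary Results

### A.1. Proof of Lemma 2.3

Matrices in $\mathcal S$ have rank at most $r$. Hence

$$
\|Z_i^{\mathcal S}\|_F^2=\langle Z_i,Z_i^{\mathcal S}\rangle\le\lambda_2\|Z_i^{\mathcal S}\|_*\le\lambda_2\sqrt r\,\|Z_i^{\mathcal S}\|_F,
$$

which proves the first claim. By homogeneity of $f_1$ and $f_2$,

$$
\langle Y+Z,X^0\rangle=\lambda_1f_1(X^0)+\lambda_2f_2(X^0).\tag{A.1}
$$

Thus $\lambda_2f_2(X^0)\le\|Y+Z\|\,\|X^0\|$, which is the second claim. The third follows from $\|Y^{\mathcal S}\|\le\|Y+Z\|+\|Z^{\mathcal S}\|$ and $\chi\ge1$. ∎

### A.2. Proof of Lemma 2.4

Let $\mathcal C:=\bigcup_\lambda\mathcal C_\lambda$. Both $f_1(X^0)$ and $f_2(X^0)$ are positive. By (A.1) and compactness of the subdifferentials, $\mathcal C$ is a closed convex cone contained in a half-space. Hence $\zeta^2:=\mathbb E\operatorname{dist}^2(G,\mathcal C)\ge1/2$.

We first show that $\zeta^2\le\mathcal R_*$. Fix $G$, and take sequences $\sigma_k\to0$ and $\lambda^k$ for which $\Delta^k:=(\hat X^k-X^0)/\sigma_k$ converges to some $\Delta$. Here $\hat X^k$ is the estimator at noise level $\sigma_k$ with parameters $\sigma_k\lambda^k$. Then $\hat X^k\to X^0$, and optimality gives

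$$
G-\Delta^k\in\lambda_1^k\,\partial f_1(\hat X^k)+\lambda_2^k\,\partial f_2(\hat X^k).
$$

Pairing with $\hat X^k$ shows that $\lambda^k$ is bounded. The subdifferentials are uniformly bounded and have closed graphs, so $G-\Delta\in\mathcal C$. Thus $\|\Delta\|\ge\operatorname{dist}(G,\mathcal C)$, and Fatou's lemma gives $\zeta^2\le\mathcal R_*$.

It remains to pass to a deterministic parameter. Choose $\lambda(G)$ measurably so that the projection $\Pi(G)$ of $G$ onto $\mathcal C$ lies in $\mathcal C_{\lambda(G)}$. By (A.1), $\bar\lambda:=\mathbb E\lambda(G)$ is finite. By convexity $\mathbb E\Pi(G)\in\mathcal C_{\bar\lambda}$, and $\|\mathbb E\Pi(G)\|\le\zeta$.

Lemma 2.3 now shows that $\bar\lambda_1\partial f_1$ contains a point of norm at most $2\sqrt\chi\,\zeta$, and that $\|\bar\lambda_2J\|\le\sqrt\chi\,\zeta$. Therefore

$$
\operatorname{dist}(0,\mathcal C_{\lambda'})\le24\sqrt\chi\,\zeta\qquad\text{whenever }0\le\lambda'\le8\bar\lambda .
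$$

By Markov's inequality, with probability at least $1/2$ we have both $\lambda(G)\le8\bar\lambda$ and $\operatorname{dist}(G,\mathcal C)\le2\zeta$. On this event, $\mathcal C_{8\bar\lambda}=\mathcal C_{\lambda(G)}+\mathcal C_{8\bar\lambda-\lambda(G)}$, and so

$$
\operatorname{dist}(G,\mathcal C_{8\bar\lambda})\le26\sqrt\chi\,\zeta .
$$

This distance is a $1$-Lipschitz function of $G$. By the Gaussian Poincaré inequality its variance is at most one, so its mean is within one of any median. Hence

$$
D(8\bar\lambda)\le(26\sqrt\chi\,\zeta+1)^2+1\le C\chi\zeta^2 .
$$

The argument is unchanged when one coordinate of $\lambda$ is fixed at zero. ∎

## Appendix B. Proofs of Propositions

### B.1. Proof of Proposition 3.5

The compact convex set $\mathcal K:=\{BF+H:\|F_e\|\le a_e,\ \|H_i\|\le\tau\}$ has support function $\mathcal V$ on $\mathbb R^{n\times n}$. Let $X$ be $I_n$ minus its projection onto $\Lambda\mathcal K$. Then

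$$
\|X\|_F^2=\operatorname{tr}X-\Lambda\mathcal V(X).\tag{B.1}
$$

We must show that $\|X\|_F^2\le4\nu$.

Let $v_l$ run over the columns of $B$, each multiplied by its capacity $a_e$, and the columns of $\tau I_n$. Then $\mathcal V(x)=\sum_l\|x^\intercal v_l\|$. Choose numbers $t_l>\|X^\intercal v_l\|$, and put

$$
t:=\sum_lt_l,\qquad\mathcal L:=\sum_lv_lv_l^\intercal/t_l .
$$

Then $\operatorname{tr}(X^\intercal\mathcal LX)\le t$. Let $\xi_1\le\dots\le\xi_n$ be the eigenvalues of $\mathcal L$, with orthonormal eigenvectors $\phi_k$.

For $x=[\phi_1,\dots,\phi_k]$, the Cauchy–Schwarz inequality gives

$$
\mathcal V(x)^2\le t\operatorname{tr}(x^\intercal\mathcal Lx)\le tk\xi_k .
$$

If $k>4\nu$, Theorem 3.2 gives $\mathcal V(x)\ge k/1088$. Hence $\xi_k\ge k/(1088^2t)$ for these $k$. It follows that

$$
\begin{aligned}
\operatorname{tr}X&\le\sum_k\|X^\intercal\phi_k\|\\
&\le2\sqrt\nu\,\|X\|_F+\Big(\sum_k\xi_k\|X^\intercal\phi_k\|^2\Big)^{1/2}\Big(\sum_{k>4\nu}\xi_k^{-1}\Big)^{1/2}\\
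&\le2\sqrt\nu\,\|X\|_F+\Lambda t .
\end{aligned}
$$

Letting $t\downarrow\mathcal V(X)$ and using (B.1), we obtain $\|X\|_F^2\le2\sqrt\nu\,\|X\|_F$. ∎

### B.2. Proof of Proposition 4.1

Here $n=2N^2$. We call the layers *columns*. Edges between consecutive columns are *horizontal*, and edges within a column are *vertical*.

(i) Corollary 3.4 gives $\Theta(1)\asymp1$. At any feasible point of (2.1),

$$
\|gb+By\|^2\ge g^2/2,\qquad\|F\|_F^2\le4N^2g^2,\qquad n\max_i\|H_i\|^2\ge\|H\|_F^2 .
$$

Therefore

$$
8\rho(1)\ge\min_F\big\{N^{-2}\|F\|_F^2+\|I_n-BF\|_F^2\big\}=\operatorname{tr}(I_n+N^2BB^\intercal)^{-1}.
$$

The Laplacian of $[N]^2$ has eigenvalues $4\sin^2\frac{\pi j}{2N}+4\sin^2\frac{\pi l}{2N}$ for $0\le j,l<N$. So the trace is at least

$$
\sum_{0\le j,l<N}\frac1{1+\pi^2(j^2+l^2)}\ge c\log n .
$$

(ii) On each cluster, identify $\mathcal S$ with $\mathbb R$ so that $b$ is the indicator of the first column. Orient the horizontal edges so that a positive flow moves mass away from the interface.

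**Upper bound.** The choice $g=0$, $\tau=1$ gives $\Theta\le n\varepsilon$. For the other two bounds, fix $\theta\in[0,1]$. Put $y_e=(1-\theta)g(1-t/N)$ on the horizontal edges from column $t$ to column $t+1$, and $y_e=0$ on vertical edges. Then

$$
\|gb+By\|^2\le4g^2(1+N\theta^2).
$$

Vertical edges have $a_e=g$, and horizontal edges have $a_e\ge g\sqrt\theta$.

First take $\theta=0$, $g^2=N\sqrt\varepsilon$ and $\tau=1/g$. Discarding the horizontal edges can only increase $\nu$, so it suffices to examine subsets of a single column. A nonempty proper subset $U$ has capacity at least $g+|U|/g\ge2\sqrt{|U|}$. A full column has capacity $N/g\ge\sqrt N$. Hence $\nu=0$ and $\Theta\le6N\sqrt\varepsilon$.

Next take $g^2=N^{1/4}$, $\theta=N^{-1/2}$ and $\tau=0$. Let $U$ lie in one cluster, with $|U|\le N^2/2$. If $\partial U$ has $h$ horizontal and $v$ vertical edges, then $\operatorname{cap}(U)\ge h/g+gv$. There are two cases.

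- If $U$ contains no full row or column, it meets at most $h$ rows and at most $v$ columns. Then $|U|\le hv$ and $\operatorname{cap}(U)\ge2\sqrt{|U|}$.
- If $U$ contains a full row, it meets every column and fills at most half of them, so $v\ge N/2$. Likewise, a full column forces $h\ge N/2$. In either case $\operatorname{cap}(U)\ge N/(2g)$.

Thus every loose set has at least $N^2/(2g^2)$ vertices. This gives $\nu\le4g^2$ and $\Theta\le12N^{1/4}$.

**Lower bound.** Let $(g,y,\tau)$ be admissible, with objective value $V$. As in (3.6), $V>0$. Suppose that

$$
V\le c_0\min\{n\varepsilon,\ \sqrt{n\varepsilon},\ N^{1/4}\}
$$

for a small absolute constant $c_0$.

The entries of $gb+By$ sum to $gN$ over a cluster, so $g\le\sqrt V$. Summing them over the first column instead gives $\sum_e(g-y_e)\le\sqrt{NV}$, where $e$ runs over the $N$ edges between the first two columns. Since $a_e^2\le2g(g-y_e)$, these edges satisfy

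$$
\sum_ea_e\le\sqrt{2V}\,N^{3/4}.
$$

Let $\ell:=\lceil144V\rceil$, which is at most $N$. The first column contains at least $N/(2\ell)$ disjoint intervals of length $\ell$. At least half of them have horizontal capacity at most $6\ell\sqrt VN^{-1/4}$. Each such interval $U$ has at most two vertical boundary edges, and $\tau^2\le V/(n\varepsilon)$. Therefore

$$
\frac{\operatorname{cap}(U)}{\sqrt\ell}\le2\sqrt{\frac V\ell}+6\sqrt{\frac{\ell V}{\sqrt N}}+\sqrt{\frac{\ell V}{n\varepsilon}} .
$$

The first term is at most $1/6$. For the other two, we use

$$
\ell V\le V+144V^2\le(c_0+144c_0^2)\min\{n\varepsilon,\sqrt N\}.\tag{B.2}
$$

For small $c_0$, all these intervals are therefore loose. Hence $V\ge\nu(a,\tau)\ge N/(4\ell)$, which contradicts (B.2). ∎
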